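# Surprisingly Popular Voting When Experts Know They Are Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surprisingly popular (SP) algorithm is meant for crowds in which some people know more than others. Its guarantees for rankings, however, concern voters who do not know their own level of expertise. We ask what happens in concentric rank-order models when each voter knows her group, and show that the guarantee collapses. SP-voting can then fail with three alternatives, arbitrarily little noise and any group proportions, under both Mallows and Plackett-Luce mixtures. For every concentric mixture of Mallows models with at least two groups and a large number $m$ of alternatives, it fails with probability one whenever the prior is shared among well-separated rankings of non-negligible mass. There is even a prior, almost entirely concentrated on the ground truth, under which SP-voting inverts all but $O(m)$ of the $\binom m2$ pairs. Under the uniform prior the rule succeeds, but asymptotically it counts only the least expert group. All of this happens with infinitely many truthful Bayesian voters, and every failure disappears if they forget their groups.

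## 1 Introduction

A crowd can be wrong even when some of its members know the answer. The SP algorithm of Prelec, Seung and McCoy [PSM17] addresses this by collecting a *vote* and a *prediction* of the other votes from each participant. With more than two possible answers, it selects the answer with the largest *prediction-normalized vote*.

Hosseini, Mandal and Puhan [HMP24b] study this rule when the answers are rankings. Their population consists of $G$ groups, such as experts, intermediates and non-experts, who observe the same ground truth with different amounts of noise. In their analysis a voter applies Bayes' rule to the mixture of all groups. An expert and a non-expert who observe the same ranking therefore make the same prediction. Their experiments, in contrast, fit separate prediction parameters to each group. This is natural, since an art dealer who ranks paintings by price knows that she is an art dealer. It leads to the following question.

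> Does SP-voting still recover the ground truth when every voter knows which group she belongs to? If not, how wrong can it be?

Self-knowledge leaves the votes unchanged and makes the predictions better informed, so one might expect it to help.

### 1.1 Our Contributions

We call voters *self-aware* if they know their group, and *oblivious* otherwise.

- With self-aware voters, SP-voting can fail for every $m\ge3$ and all group proportions, in both models of [HMP24b] (Theorem 1). With two groups, any informative hint about one's group is enough.
- No choice of Mallows parameters prevents this. For every mixture with $G\ge2$ and all large $m$, the rule fails under every well-separated prior (Theorem 2).
- In the worst case the output is essentially the reverse of the ground truth (Theorem 3). Under the even prior on a ranking and its reverse, we find the exact limiting fraction of inverted pairs, which lies in $[1/4,1/3)$ (Theorem 4).
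- Under the uniform prior, the rule asymptotically becomes plurality voting within the least expert group (Theorem 5).

Section 4 notes a simple change of normalization that removes the failures for Mallows mixtures.

### 1.2 Related Work

For binary questions, the guarantee of [PSM17] allows voters with the same answer to hold different information. For more answers, it assumes one signal per answer, and that each answer receives its highest posterior from those who vote for it. Hosseini, Mandal, Shah and Shi [HMSS21, Theorem 1] restate this result for rankings. Sufficient conditions and sample bounds for concentric mixtures [CI21] appear in [HMP24a, HMP24b], and further fits to data appear in [HMP26]. All of these guarantees for rankings concern oblivious voters.

The idea that respondents may know their own expertise appears in McCoy and Prelec [MP17], as a variant of a statistical model for binary questions. Wilkening, Martinie and Howe [WMH22] study, also for binary questions, the weights that SP implicitly gives to experts and novices. Theorem 5 answers the analogous question for rankings.

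The closest negative result is a numerical example of Chen, Mueller-Frank and Pai [CMP23], in which the prediction-normalized vote selects a wrong state. Our failures cover every Mallows mixture with at least two groups. They also occur in instances where the guarantee of [PSM17] applies to oblivious voters, so self-knowledge is their only cause.

## 2 Model

Rankings are over $m$ alternatives. Let $d$ be the Kendall-Tau distance, let $N=\binom m2$, and let $\bar\sigma$ be the reverse of $\sigma$. The ground truth $x$ is drawn from a common prior $P$. Each voter independently belongs to group $g\in\{1,\dots,G\}$ with probability $p_g>0$, where $G\ge2$. She observes and votes for a ranking drawn from $M_g(\cdot\mid x)$. Write $K=\sum_gp_gM_g$ for the mixture. We use the two models of [HMP24b].

- In the *concentric mixture of Mallows* model (CMM), $M_g(\sigma\mid z)=\phi_g^{d(\sigma,z)}/Z(\phi_g)$, where $0<\phi_1<\dots<\phi_G<1$. Group $G$ is the least expert.
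- In the *concentric mixture of Plackett-Luce* model (CMPL), the alternative in position $j$ of $z$ has strength $\theta_{g,j}$. Alternatives are drawn without replacement, with probabilities proportional to their strengths.

Every voter also reports her posterior distribution of another voter's vote. Let $f(\sigma)$ be the fraction of votes for $\sigma$, and let $h(\cdot\mid\sigma)$ be the average prediction of those who vote for $\sigma$. *SP-voting* returns a maximizer of
$$\overline V(\sigma)=f(\sigma)\sum_\tau\frac{h(\tau\mid\sigma)}{h(\sigma\mid\tau)}.$$

We work with the almost sure limits of $f$ and $h$ as the number of voters grows, so $f(\sigma)=K(\sigma\mid x)$. A *winner* is a maximizer of the limiting score. The rule *recovers* $x$ if $x$ is the only winner, and *fails* if $x$ is not a winner. If it fails, its output is almost surely wrong for all sufficiently large samples.

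**Self-aware voters.** A member of group $g$ who observes $\sigma$ has posterior
$$b_g(z\mid\sigma)=\frac{P(z)M_g(\sigma\mid z)}{Q_g(\sigma)},\qquad Q_g(\sigma)=\sum_zP(z)M_g(\sigma\mid z).$$
Her group casts a share $w_g(\sigma)=p_gM_g(\sigma\mid x)/K(\sigma\mid x)$ of the votes for $\sigma$. The average posterior behind these votes is $b(z\mid\sigma)=\sum_gw_g(\sigma)b_g(z\mid\sigma)$. With $L_z(\sigma)=K(\sigma\mid z)/K(\sigma\mid x)$, we obtain
$$\overline V(\sigma)=\sum_\tau T(\sigma,\tau),\qquad T(\sigma,\tau)=\frac{\sum_zb(z\mid\sigma)K(\tau\mid z)}{\sum_zb(z\mid\tau)L_z(\sigma)}.\tag{1}$$
Voters are self-aware unless stated otherwise. The scores are continuous in $P$, so our conclusions about winners persist for all sufficiently close priors, including priors of full support.

**Oblivious voters.** Here Bayes' rule gives the identity of [PSM17]:
$$\overline V(\sigma)=\Big(\sum_zP(z)L_z(\sigma)\Big)^{-1}.\tag{2}$$
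For comparison with the self-aware case, we record an elementary consequence of log-convexity. All proofs are in Appendix A.

**Lemma 1.** *In a CMM, $L_z(\sigma)>L_z(x)$ whenever $z\ne x$ and $\sigma\ne x$.*

By (2), SP-voting with oblivious voters recovers $x$ in every CMM instance below.

## 3 Concentric Mixtures with Self-Aware Voters

### 3.1 Two Contending Rankings

Suppose that $P$ is supported on $x$ and one rival $u$, with odds $\pi=P(u)/P(x)$. Put $L=L_u$ and $\Lambda_g(\sigma)=M_g(\sigma\mid u)/M_g(\sigma\mid x)$, so that $L=\sum_gw_g\Lambda_g$. Define
$$s(\sigma)=b(x\mid\sigma)=\sum_g\frac{w_g(\sigma)}{1+\pi\Lambda_g(\sigma)},\qquad\gamma(\sigma)=s(\sigma)-\frac1{1+\pi L(\sigma)}.$$
Thus $\gamma(\sigma)$ is the extra belief in the truth that self-knowledge gives, on average, to those who vote for $\sigma$. Also let
$$q(\tau)=K(\tau\mid x)+\pi K(\tau\mid u),\qquad H_\tau(\ell)=s(\tau)+(1-s(\tau))\ell.$$

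**Lemma 2.** *For arbitrary positive distributions $M_g$,*
$$\overline V(\sigma)=U(L(\sigma))-\gamma(\sigma)\,\Xi(L(\sigma)),$$
*where*
$$U(\ell)=\frac{1+\pi-(1-\ell)E(\ell)}{1+\pi\ell},\quad E(\ell)=\sum_\tau\frac{q(\tau)\gamma(\tau)}{H_\tau(\ell)},\quad\Xi(\ell)=\sum_\tau\frac{K(\tau\mid u)-K(\tau\mid x)}{H_\tau(\ell)}.$$
*At every ranking,*
$$\gamma=\frac1{1+\pi L}\sum_{g<g'}w_gw_{g'}\frac{\pi^2(\Lambda_g-\Lambda_{g'})^2}{(1+\pi\Lambda_g)(1+\pi\Lambda_{g'})}\ge0.\tag{3}$$
*For $0<\ell\le1$ we have $1\le U(\ell)\le1+\pi$ and $|\Xi(\ell)|\le1/\ell$. Every winner $\sigma$ satisfies $L(\sigma)<1$.*

The last assertion gives the known guarantee for $m=2$. In general, the penalty $E(\ell)$, which is absent for oblivious voters, grows as $\ell$ decreases. It therefore falls hardest on the ranking that is the strongest evidence for the truth.

**Theorem 1.** *Fix $m\ge3$, any proportions $p_g$, and $0<a_1<\dots<a_G$. Consider either the CMM with $\phi_g=a_g\varepsilon$ or the CMPL with $\theta_{g,j}\propto(a_g\varepsilon)^j$. Let $P$ be uniform on $\{x,\bar x\}$. For all sufficiently small $\varepsilon>0$, SP-voting recovers $x$ with oblivious voters and fails with self-aware voters.*

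For example, take the CMM with $m=3$, $p_1=p_2=1/2$, $\phi_1\to0$ and $\phi_2=0.1$. The ground truth receives 91% of the votes and scores about $1.65$. Each of its two neighbors receives 4% and scores about $1.81$. The voters for $\bar x$ are non-experts and know it. They hedge more than oblivious voters would, and so are less surprised by the popularity of $x$.

Exact self-knowledge is not needed. Suppose each voter receives only a finite-valued hint $t$, whose distribution depends only on her group. The proof shows that the rule still fails whenever $\mathbb E[a_g^N\mid t]$ is non-constant. For $G=2$, this holds for every informative hint.

### 3.2 Failure for Every Concentric Mixture of Mallows Model

For the rest of this section, fix an arbitrary CMM and let $m$ grow. Constants depend only on the $p_g$ and $\phi_g$.

**Theorem 2.** *There are $c,C>0$ such that the following holds for all large $m$. Suppose that $P$ is supported on two or more rankings, each of mass at least $e^{-cm}$, at pairwise distances at least $Cm$. Then SP-voting fails, whichever of them is the ground truth $x$. More precisely, if $u$ is a nearest rival of $x$ in the support, then*
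$$P(x)\overline V(x)\le p_G+(1-p_G)P(x)+O(e^{-3cm}),$$
$$P(x)\max_\sigma\overline V(\sigma)\ge p_G+(1-p_G)\big(P(x)+P(u)\big)-O(e^{-3cm}).$$

The separation requirement is mild, since two random rankings are at distance about $m^2/4$. With two equally likely contenders, the ground truth loses by a factor of at least $2/(1+p_G)-o(1)$. This bound grows as the least expert group shrinks.

### 3.3 Distance from the Ground Truth

The error can be essentially as large as the metric allows.

**Theorem 3.** *For all large $m$ and every $x$, there is a prior supported on $x$ and one ranking at distance $O(m)$ from $x$, with $P(x)\ge1-e^{-m}$, under which every winner $\sigma$ satisfies*
$$d(\sigma,x)\ge\binom m2-O(m).$$

Here the prior is nearly certain of the truth, and almost every vote lies within $O(m)$ swaps of it. The prior odds are tuned, however, and the margins are very small. The next result needs no tuning.

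**Theorem 4.** *Let $P$ be uniform on $\{x,\bar x\}$, and let $k=\min\{2,\ \ln\phi_{G-1}/\ln\phi_G\}\in(1,2]$. Every winner $\sigma$ satisfies*
$$d(\sigma,x)=\frac1{2+k}\binom m2+O(m\log m).$$

The leading term depends only on the two noisiest dispersions, and not on the group proportions.

### 3.4 The Uniform Prior

Under the uniform prior, (2) equals $m!f(\sigma)$, so every oblivious voter counts equally. Self-aware voters do not.

**Theorem 5.** *Let $P$ be uniform on all rankings. Then, uniformly in $\sigma$,*
$$\overline V(\sigma)=(1+o(1))\,m!\;p_GM_G(\sigma\mid x).$$
*In particular, SP-voting recovers $x$ for all large $m$.*

The quantity $p_GM_G(\sigma\mid x)$ is the fraction of the electorate that votes for $\sigma$ and belongs to the least expert group. The other groups cast all but an $e^{-\Omega(m)}$ share of the correct votes (Lemma 3), yet they vanish from the score.

## 4 Pooling the Predictions

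The failures come from comparing the predictions of subpopulations with different compositions. One can instead follow the informal description of SP in [PSM17] and maximize $f(\sigma)/\bar h(\sigma)$, where $\bar h$ is the average prediction of all voters.

Let $\beta$ be the average posterior of all voters. Then $\bar h(\sigma)/f(\sigma)=\sum_z\beta(z)L_z(\sigma)$, and $\beta$ has the same support as $P$. By Lemma 1, this rule recovers $x$ in every CMM and under every prior that is not a point mass, whatever voters know about their groups.

## 5 Discussion and Future Work

The prediction-normalized vote relies on voters with the same vote having the same information. Concentric mixtures violate this as soon as voters know their groups, and Theorem 2 shows that no condition on fixed Mallows parameters compensates for it.

Our results concern the full-ranking rule analyzed in [HMP24b], in the limit of many voters. They do not cover the pairwise and ordinal implementations used in experiments. It remains open whether the rule survives under unimodal priors such as a Mallows prior, and how many voters are needed before the failures appear. It would also be useful to estimate from data [HMP26] how much predictions vary with expertise among voters who cast the same vote.

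## A Missing Proofs

For a CMM, write $\phi=\phi_G$, $\lambda=\phi_{G-1}/\phi$ and $F(j)=\sum_gp_g\phi_g^j/Z(\phi_g)$. Then $K(\sigma\mid z)=F(d(\sigma,z))$, and $F$ is decreasing. Let
$$W(j)=\frac{p_G\phi^j}{Z(\phi)F(j)},$$
so that $w_G(\sigma)=W(d(\sigma,x))$. An equality $a=e^{O(m)}b$ means $|\ln(a/b)|=O(m)$.

**Lemma 3.** *Fix a CMM. There are a constant $c_0\in(0,1]$ and an integer $R=O(m)$ such that, for large $m$:*

*(a) $F(j)=e^{O(m)}\phi^j$ and $w_g(\sigma)=e^{O(m)}(\phi_g/\phi)^{d(\sigma,x)}$.*

*(b) $W(0)\le e^{-c_0m}$.*

*(c) Each of the following is at most $e^{-m}$: the number $\phi^R$; the number $1-W(j)$ for $j\ge R$; and the mass that $M_g(\cdot\mid z)$ puts outside $B_z=\{\tau:d(\tau,z)\le R\}$.*

*Proof.* For fixed $t\in(0,1)$, the standard product formula gives $Z(t)=\prod_{i=1}^m\frac{1-t^i}{1-t}=\Theta((1-t)^{-m})$. This gives (a). It also gives (b), since $W(0)\le p_GZ(\phi_1)/(p_1Z(\phi))$. By (a), $1-W(j)\le e^{O(m)}\lambda^j$. The mass outside $B_z$ is at most $\phi_g^{R/2}Z(\sqrt{\phi_g})$. So (c) holds when $R$ is a large multiple of $m$. ∎

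### A.1 Proof of Lemma 1

Let $j=d(\sigma,x)\ge1$ and $D=d(x,z)\ge1$. Then
$$F(0)F(j+D)-F(j)F(D)=\sum_{g<g'}\frac{p_gp_{g'}}{Z(\phi_g)Z(\phi_{g'})}(\phi_g^j-\phi_{g'}^j)(\phi_g^D-\phi_{g'}^D)>0.$$
By the triangle inequality, $L_z(\sigma)\ge F(j+D)/F(j)>F(D)/F(0)=L_z(x)$. ∎

### A.2 Proof of Lemma 2

Put $\ell=L(\sigma)$. The denominator of $T(\sigma,\tau)$ is $H_\tau(\ell)$, and its numerator is
$$\frac{K(\tau\mid x)+\pi\ell K(\tau\mid u)}{1+\pi\ell}-\gamma(\sigma)\big(K(\tau\mid u)-K(\tau\mid x)\big).$$
Since $K(\tau\mid x)=q(\tau)(s(\tau)-\gamma(\tau))$, for every $\ell$ we have
$$K(\tau\mid x)+\pi\ell K(\tau\mid u)=q(\tau)\big(H_\tau(\ell)-(1-\ell)\gamma(\tau)\big).$$
Together with $\sum_\tau q(\tau)=1+\pi$, this proves the formula for $\overline V$. It also shows that $U(\ell)$ is a weighted average of the numbers $1/H_\tau(\ell)$.

Equation (3) follows by taking $y_g=1+\pi\Lambda_g$ in the identity
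$$\Big(\sum_gw_gy_g\Big)\Big(\sum_g\frac{w_g}{y_g}\Big)-1=\sum_{g<g'}w_gw_{g'}\frac{(y_g-y_{g'})^2}{y_gy_{g'}}.$$

For $\ell\le1$ we have $\ell\le H_\tau(\ell)\le1$. This gives $U\ge1$ and $|\Xi|\le1/\ell$, while $E\ge0$ gives $U\le1+\pi$.

Finally, $\overline V(\sigma)$ is the average of $1/H_\tau(L(\sigma))$ under $h(\cdot\mid\sigma)$, and $0<s(\tau)<1$. Hence $\overline V(\sigma)>1$ if $L(\sigma)<1$, and $\overline V(\sigma)\le1$ otherwise. The assertion about winners follows whenever some ranking has $L<1$, that is, whenever $K(\cdot\mid u)\ne K(\cdot\mid x)$. We assume this nondegeneracy for that assertion. It holds in all our applications, where $L(x)<1$. ∎

### A.3 Proof of Theorem 1

In both models, as $\varepsilon\to0$,
$$M_g(\tau\mid z)=(\alpha_{g,r}+o(1))\,\varepsilon^r,\qquad r=r(\tau,z),\tag{4}$$
with $\alpha_{g,r}=a_g^r$. For the CMM, $r=d$. For the CMPL, name the alternatives by their positions in $z$. Then $r(\tau,z)=\sum_j\big(\tau(j)-\min_{i\ge j}\tau(i)\big)$. This is at most $N$, with equality when $\tau$ ends with the top alternative of $z$. In both models, $r(z,z)=0$, $r(\bar z,z)=N$, and $1\le r(\tau,z)\le N$ for $\tau\ne z$.

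Apply Lemma 2 with $u=\bar x$ and $\pi=1$. We have $L(x)=\Theta(\varepsilon^N)$, while $L(\tau)=\Omega(\varepsilon^{N-1})$ for $\tau\ne x$. By (2), the rule recovers $x$ with oblivious voters.

Let $y$ be $x$ with its first two alternatives swapped. Then $L(y)=\Theta(\varepsilon^{N-2})$ in the CMM and $L(y)=\Theta(\varepsilon^{N-1})$ in the CMPL. As $N\ge3$, in both cases $L(y)\to0$ and $L(y)/\varepsilon^N\to\infty$.

For $\sigma\in\{x,y\}$, every $\Lambda_g(\sigma)$ is $\Theta(L(\sigma))$. So $\gamma(\sigma)=O(L(\sigma)^2)$ by (3), and $\gamma(\sigma)\Xi(L(\sigma))\to0$. Since $\gamma(\tau)\le s(\tau)\le H_\tau$, the $\tau$-term of $E$ is at most $q(\tau)$. This tends to zero unless $\tau\in\{x,\bar x\}$. The term $\tau=x$ also tends to zero, because $\gamma(x)\to0$ and $s(x)\to1$. As $q(\bar x)\to1$,
$$\overline V(\sigma)=2-\frac{\gamma(\bar x)}{H_{\bar x}(L(\sigma))}+o(1)\qquad(\sigma\in\{x,y\}).$$

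Let $S_i=\sum_gp_g\alpha_{g,N}^i$. The numbers $\alpha_{g,N}$ are not all equal, so $S_2>S_1^2$. By (4), $w_g(\bar x)\to p_g\alpha_{g,N}/S_1$, and
$$s(\bar x)\sim\frac{S_2}{S_1}\varepsilon^N,\qquad\frac1{1+L(\bar x)}\sim S_1\varepsilon^N,\qquad L(x)\sim S_1\varepsilon^N.$$
Therefore
$$\overline V(y)\to2,\qquad\overline V(x)\to2-\frac{S_2-S_1^2}{S_2+S_1^2}<2.$$

For the extension to hints, treat the voters with hint $t$ as one group. Its distribution satisfies (4) with $\alpha_{t,r}=\mathbb E[a_g^r\mid t]$, and the argument is unchanged. ∎

### A.4 Proof of Theorem 2

Let $c=c_0/4$ and $\mu=e^{-cm}$, so that the quantities in Lemma 3(b,c) are at most $\mu^4$. Choose $C$ with $Cm\ge5R$. Below, $y$ and $z$ range over the support of $P$. The balls $B_z$ are disjoint. We use three facts.

First, if a ranking $\rho$ satisfies $d(\rho,z)\ge d(\rho,y)+R$ for all $z\ne y$, then for every $g$,
$$b_g(y\mid\rho)\ge1-\phi^R/P(y)\ge1-\mu^3.\tag{5}$$
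This applies to every $\rho\in B_y$.

Second, the definitions give
$$P(x)\,b(z\mid\sigma)=P(z)\sum_g\frac{p_gM_g(\sigma\mid z)}{K(\sigma\mid x)}\,b_g(x\mid\sigma).\tag{6}$$
This lies between $P(z)L_z(\sigma)\min_gb_g(x\mid\sigma)$ and $P(z)L_z(\sigma)$.

Third, given $\sigma$ and $\tau$, let $\omega(z)$ be the probability distribution proportional to $P(z)L_z(\sigma)M_G(\tau\mid z)$. Then
$$T_0(\sigma,\tau):=\frac{\sum_zP(z)L_z(\sigma)K(\tau\mid z)}{\sum_zb_G(z\mid\tau)L_z(\sigma)}=Q_G(\tau)\sum_z\omega(z)\frac{K(\tau\mid z)}{M_G(\tau\mid z)}.\tag{7}$$
The last fraction equals $p_G/W(d(\tau,z))$. It is always at least $p_G$, and it is $p_G(1+O(\mu^4))$ when $\tau\notin B_z$.

**The score of $x$.** For $\tau\in B_x$, the denominator in (1) is at least $b(x\mid\tau)\ge1-\mu^3$. These terms contribute at most $1+O(\mu^3)$ to $\overline V(x)$.

For $\tau\notin B_x$, we have $b(z\mid\tau)\ge(1-\mu^4)b_G(z\mid\tau)$. With (6), this gives $P(x)T(x,\tau)\le(1+O(\mu^4))T_0(x,\tau)$. Sum (7) over $\tau\notin B_x$. The terms with $\tau\notin B_z$ total at most $p_G(1-P(x))+O(\mu^4)$.

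In each remaining term, $\tau\in B_z$ and $z\ne x$. Then $Q_G(\tau)\le M_G(\tau\mid z)$, since $z$ is the support point nearest to $\tau$. So the term is at most $\omega(z)K(\tau\mid z)$. With $j=d(x,z)$,
$$\omega(z)\le\frac{\omega(z)}{\omega(x)}\le\frac{P(z)}{P(x)}\frac{F(j)}{F(0)}\phi^{-j}=\frac{P(z)}{P(x)}\frac{W(0)}{W(j)}\le2\mu^3P(z).$$
These terms total at most $2\mu^3$. Hence $P(x)\overline V(x)\le P(x)+p_G(1-P(x))+O(\mu^3)$, which is the first bound.

**A better ranking.** Let $D=d(x,u)$. Take $\sigma$ on a shortest path of adjacent swaps from $x$ to $u$, with $d(\sigma,x)=2R$. For every $z\ne x$,
$$d(\sigma,z)\ge D-2R=d(\sigma,u)\ge3R.$$
So $L_z(\sigma)\le L_u(\sigma)\le1$ for $z\ne x$, and (5) gives $b_g(x\mid\sigma)\ge1-\mu^3$. In particular, $T(\sigma,\tau)\ge(1-\mu^3)K(\tau\mid x)$. Thus $B_x$ contributes at least $1-O(\mu^3)$ to $\overline V(\sigma)$.

Now let $\tau\in B_y$ with $y\ne x$. For all $g$ and $z$,
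$$b_g(z\mid\tau)\le\frac{P(z)}{P(y)}\phi^{d(\tau,z)-d(\tau,y)}=\frac{b_G(z\mid\tau)}{b_G(y\mid\tau)}.$$
By (5) and (6), $P(x)T(\sigma,\tau)\ge(1-\mu^3)^2T_0(\sigma,\tau)$. By (7), $T_0(\sigma,\tau)\ge p_GP(y)M_G(\tau\mid y)$. So $B_y$ contributes at least $p_GP(y)(1-O(\mu^3))$ to $P(x)\overline V(\sigma)$.

For $y=u$ we can do better. Keeping only $z=u$ in (7) gives $T_0(\sigma,\tau)\ge P(u)\omega(u)K(\tau\mid u)$. For $z\notin\{x,u\}$, we have $\omega(z)/\omega(u)\le\phi^RP(z)/P(u)$. Also
$$\frac{\omega(x)}{\omega(u)}\le\frac{P(x)}{P(u)}\frac{F(2R)}{F(D-2R)}\phi^{D-2R}\le2\phi^{2R}\frac{P(x)}{P(u)}.$$
Hence $\omega(u)\ge1-2\mu^3$, and $B_u$ contributes at least $P(u)(1-O(\mu^3))$.

Summing over the balls gives the second bound. It exceeds the first by at least $(1-p_G)\mu-O(\mu^3)>0$. ∎

### A.5 Proof of Theorem 3

We first show that, in a CMM with a two-point prior and $\pi\le1$,
$$\Xi(\ell)\ge\pi e^{-O(m)}\qquad(0<\ell\le\phi).\tag{8}$$
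Let $s_0=1/(1+\pi)$ and $H_0=s_0+(1-s_0)\ell$. Since the numerators of $\Xi$ sum to zero,
$$\Xi(\ell)=\sum_\tau\big(K(\tau\mid u)-K(\tau\mid x)\big)\frac{(1-\ell)(s_0-s(\tau))}{H_0H_\tau(\ell)}.$$
Both $K(\tau\mid u)-K(\tau\mid x)$ and $s_0-s(\tau)$ have the sign of $d(\tau,x)-d(\tau,u)$. So every term is nonnegative. For $\tau=u$, the first factor is at least $(1-\phi)F(0)$. Moreover $s(u)\le1/(1+\pi/\phi)$, so $s_0-s(u)\ge\pi(1-\phi)/4$. The denominator is at most $1$, which proves (8).

**Choosing the prior.** By Lemma 3(a), there is an integer $D=O(m)$ with $D\ge R$ and $32\phi^D<e^{-m}F(0)$. Fix $u$ with $d(x,u)=D$. Put $\ell_0=\phi^D$ and $\ell_1=\phi_1^D$. We choose $\pi$ so that $U$ is maximized exactly at $\ell_0$.

Let $Y(\ell)=(1+\pi\ell)U(\ell)$. The derivative of $(1-\ell)/H_\tau(\ell)$ is $-1/H_\tau(\ell)^2$. Hence
$$Y'(\ell)=\sum_\tau\frac{q(\tau)\gamma(\tau)}{H_\tau(\ell)^2},\qquad U'(\ell)=\frac{Y'(\ell)-\pi U(\ell)}{1+\pi\ell}.$$
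In particular, $Y$ is concave. Every $\Lambda_g$ lies in $[\ell_1,1/\ell_1]$, so (3) gives $q(\tau)\gamma(\tau)\le K(\tau\mid x)\pi^2\ell_1^{-2}$. Therefore
$$0\le Y'(\ell)\le\pi^2\ell_1^{-4}\qquad(\ell_1\le\ell\le1).\tag{9}$$
Since $U\ge1$, it follows that $U'(\ell_0)<0$ when $\pi=\ell_1^4/2$.

Next take $\pi=e^{-m}\ge\ell_0$. As $\Lambda_g(u)=\phi_g^{-D}$,
$$\frac{W(D)\ell_0}{2\pi}\le s(u)\le\frac{\ell_0}\pi,\qquad\frac1{1+\pi L(u)}\le\frac{F(D)}{\pi F(0)}=\frac{\ell_0}\pi\frac{W(0)}{W(D)}.$$
By Lemma 3, $\gamma(u)\ge\ell_0/(4\pi)$ for large $m$. Also $H_u(\ell_0)\le2\ell_0/\pi$ and $q(u)\ge\pi F(0)$. The term $\tau=u$ alone now gives
$$Y'(\ell_0)\ge\frac{\pi^2F(0)}{16\ell_0}>2\pi\ge\pi U(\ell_0),$$
so $U'(\ell_0)>0$.

By continuity, some $\pi\in(\ell_1^4/2,\,e^{-m})$ has $U'(\ell_0)=0$. Fix this $\pi$. Then $P(x)\ge1-e^{-m}$ and $\pi\ge e^{-O(m)}$. By concavity,
$$Y(\ell)\le Y(\ell_0)+\pi U(\ell_0)(\ell-\ell_0)=(1+\pi\ell)U(\ell_0),$$
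so $U(\ell)\le U(\ell_0)$ for all $\ell\in(0,1]$.

**Locating the winners.** Let $\sigma$ be a winner and let $j=d(\sigma,x)$. By Lemma 2, $\Delta=d(\sigma,u)-j$ lies in $[1,D]$. Thus $L(\sigma)\le\phi$, and
$$\Lambda_G(\sigma)-\Lambda_{G-1}(\sigma)=\phi^\Delta(1-\lambda^\Delta)\ge(1-\lambda)\ell_0.$$
The $(G-1,G)$ term of (3) and Lemma 3(a) give $\gamma(\sigma)\ge e^{-O(m)}\lambda^j$. By (8),
$$\overline V(\sigma)\le U(\ell_0)-e^{-O(m)}\lambda^j.$$

Compare this with the ranking $\bar u$, for which $d(\bar u,x)=N-D$ and $\Lambda_g(\bar u)=\phi_g^D$. We have $L(\bar u)\in[\ell_1,\ell_0]$. Both $\ell_0-L(\bar u)$ and $\gamma(\bar u)$ are at most $1-w_G(\bar u)\le e^{O(m)}\lambda^N$. On $[\ell_1,\ell_0]$, both $|U'|$ and $|\Xi|$ are at most $e^{O(m)}$, by (9) and Lemma 2. Hence
$$\overline V(\bar u)\ge U(\ell_0)-e^{O(m)}\lambda^N.$$
Since $\overline V(\sigma)\ge\overline V(\bar u)$, we get $\lambda^j\le e^{O(m)}\lambda^N$. That is, $j\ge N-O(m)$. ∎

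### A.6 Proof of Theorem 4

Apply Lemma 2 with $u=\bar x$ and $\pi=1$. Write $a\approx b$ for $|\ln(a/b)|=O(m\log m)$. A sum of nonnegative terms over rankings is then $\approx$ its largest term. Let $\kappa=\ln\phi_{G-1}/\ln\phi$.

Only rankings $\sigma$ with $j=d(\sigma,x)<N/2$ can win. For these, $\ell=L(\sigma)$ satisfies $\ell\le\phi$ and $\ell\approx\Lambda_G(\sigma)=\phi^{N-2j}$. By Lemma 2,
$$2-\overline V(\sigma)=\frac{2\ell+(1-\ell)E(\ell)}{1+\ell}+\gamma(\sigma)\Xi(\ell).$$
The last term is nonnegative by (8), and at most $\Lambda_G(\sigma)^2/\ell\approx\ell$ by (3). So $2-\overline V(\sigma)\approx\ell+E(\ell)$. To estimate $E(\ell)$, consider $\tau$ with $d(\tau,\bar x)=i$, so that $\Lambda_g(\tau)=\phi_g^{2i-N}$.

Suppose $i<N/2$. Then all $\Lambda_g>1$, and $\Lambda_{g'}/\Lambda_g\le\phi_g/\phi_{g'}<1$ for $g<g'$. By (3), the $(g,g')$ term of $q(\tau)\gamma(\tau)$ is within a constant factor of
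$$K(\tau\mid x)\,w_gw_{g'}\frac{\Lambda_g}{\Lambda_{g'}}=p_gM_g(\tau\mid\bar x)\frac{w_{g'}}{\Lambda_{g'}}.$$
By Lemma 3(a), the pair $(G-1,G)$ dominates up to $\approx$, and $q(\tau)\gamma(\tau)\approx\phi^{\kappa i+N-2i}$. Also $s(\tau)\le1/2$ and $s(\tau)\approx\phi^{N-2i}$, so $H_\tau(\ell)\approx\phi^{N-2i}+\phi^{N-2j}$. The $\tau$-term of $E(\ell)$ is therefore $\approx\phi^{\kappa i+2\max(j-i,0)}$. The smallest exponent is $kj$, attained at $i=0$ or $i=j$.

Suppose $i\ge N/2$. Then $\Lambda_g\le\Lambda_G\le1$ and $H_\tau(\ell)\ge s(\tau)\ge1/2$. By (3),
$$q(\tau)\gamma(\tau)\le\Lambda_G^2\sum_{g<G}p_gM_g(\tau\mid x)\le\phi^{2(2i-N)+\kappa(N-i)}\le\phi^{ki}\le\phi^{kj}.$$

Thus $E(\ell)\approx\phi^{kj}$, and
$$2-\overline V(\sigma)\approx\phi^{\min\{N-2j,\ kj\}}.$$
The exponent is largest at $j=N/(2+k)$ and falls off with slope at least $1$ on either side. So every winner has $j=N/(2+k)+O(m\log m)$. ∎

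### A.7 Proof of Theorem 5

Under the uniform prior, $b_g(z\mid\sigma)=M_g(\sigma\mid z)$. Fix $\sigma$ and $\tau$, and put $J_{gg'}=\sum_zM_g(\sigma\mid z)M_{g'}(\tau\mid z)$. Then
$$h(\tau\mid\sigma)=\sum_{g,g'}w_g(\sigma)p_{g'}J_{gg'},\qquad h(\sigma\mid\tau)=\sum_{g,g'}p_gw_{g'}(\tau)J_{gg'}.$$

Let $I(\sigma,\tau)$ be the number of rankings $z$ with $d(\sigma,z)+d(z,\tau)=d(\sigma,\tau)$. Then $J_{GG}\ge I(\sigma,\tau)\phi^{d(\sigma,\tau)}/Z(\phi)^2$. If $g<G$, the triangle inequality gives
$$J_{gg'}\le\sum_z\lambda^{d(\sigma,z)}\phi^{d(\sigma,\tau)}=Z(\lambda)\phi^{d(\sigma,\tau)}.$$
The same bound holds if $g'<G$. Since $w_G\ge e^{-O(m)}$ everywhere,
$$\frac{h(\tau\mid\sigma)}{h(\sigma\mid\tau)}=\frac{w_G(\sigma)}{w_G(\tau)}\cdot\frac{1+\eta_1}{1+\eta_2},\qquad0\le\eta_1,\eta_2\le\frac{e^{O(m)}}{I(\sigma,\tau)}.$$
Now $f(\sigma)w_G(\sigma)=p_GM_G(\sigma\mid x)$. By Lemma 3(a),
$$0\le\sum_\tau\Big(\frac1{w_G(\tau)}-1\Big)\le e^{O(m)}Z(\lambda)=o(m!).$$
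It therefore suffices to show that $\sum_\tau1/I(\sigma,\tau)\le m!\,e^{-\omega(m)}$.

The rankings counted by $I(\sigma,\tau)$ are the linear extensions of the partial order on which $\sigma$ and $\tau$ agree. Suppose its longest chain has $t$ elements. Grouping the alternatives by height gives $t$ antichains, of sizes $m_1,\dots,m_t$. Each can be ordered freely, so
$$I(\sigma,\tau)\ge\prod_im_i!\ge m!/t^m.$$
Let $t_0=\lceil m/\sqrt{\ln m}\rceil$. By a union bound, at most a fraction $2^m/t_0!$ of the rankings $\tau$ have $t\ge t_0$. Hence
$$\frac1{m!}\sum_\tau\frac1{I(\sigma,\tau)}\le\frac{t_0^m}{m!}+\frac{2^m}{t_0!}=e^{-\omega(m)}.$$
This proves the formula. Finally, $M_G(\sigma\mid x)\le\phi M_G(x\mid x)$ for $\sigma\ne x$, so $x$ is the only winner for large $m$. ∎
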